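\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\CPI}{\mathsf{C}_{\mathrm{PI}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
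\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Lifting Lyapunov Potentials to Wasserstein Space via Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient Flow on a linearizable (quasar-convex) function $F$ decreases the Lyapunov potential $|x-x^\star|^2$. We ask whether this potential survives the passage to sampling: at low temperature, does the Langevin Diffusion decrease the Wasserstein distance $W_2$ to $\mu_\beta\propto e^{-\beta F}$? We give an exact answer for smooth Polyak--\L ojasiewicz functions with a unique minimizer and Lipschitz Hessian. For $\beta\ge\Omega(d)$, the best $\lambda$ in $W_2(\nu_t,\mu_\beta)\le e^{-\lambda\beta t}W_2(\nu_0,\mu_\beta)$ equals, up to $O((d/\beta)^{1/10})$, the best rate at which Gradient Flow contracts the distance to \emph{every sublevel set} of $F$. The same theorem determines when the $\KL$ divergence is linearizable in Wasserstein space, and gives the low-temperature limit of the constant in Talagrand's inequality.

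As a consequence, $W_2$ is a Lyapunov potential for sampling whenever the angle between $\nabla F(x)$ and $x-x^\star$ is at most some $\vartheta<45^\circ$, with no smallness condition on the negative curvature of $F$. For every $\vartheta>45^\circ$ this fails at all low temperatures, even for star-convex $F$. The corresponding threshold for optimization is $90^\circ$.
\end{abstract}

\section{Introduction}
Gradient Flow (GF), $\dot x_t=-\nabla F(x_t)$, is the zero-temperature limit, after rescaling time by $\beta$, of the \emph{Langevin Diffusion}
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=-\beta\nabla F(X_t)\dd t+\sqrt2\dd B_t .
\end{equation}
The law $\nu_t$ of $X_t$ converges to the Gibbs measure $\mu_\beta=e^{-\beta F}/Z$ on $\R^d$. The curve $\nu_t$ is itself a gradient flow: it descends $\KL(\cdot\|\mu_\beta)$ in the metric $W_2$ \citep{jko}.

\citet{cs} showed that success of the first flow implies success of the second. They assume a Lyapunov potential $\Phi$ with $\ip{\nabla\Phi}{\nabla F}\ge g(F)$, together with local and tail conditions, and deduce Poincar\'e and Log-Sobolev Inequalities (PI, LSI) for $\beta\ge\Omega(d)$. Their two main potentials are:
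\begin{itemize}
\item $\Phi=F$, for Polyak--\L ojasiewicz (P\L) functions: $|\nabla F|^2\ge2\alpha F$.
\item $\Phi=|x-x^\star|^2$, for $\gamma$-\emph{linearizable} or quasar-convex functions: $\ip{\nabla F(x)}{x-x^\star}\ge\gamma F(x)$. The case $\gamma=1$ is star-convexity; see \citet{hss}.
\end{itemize}
An LSI is the P\L{} inequality for $\KL$ in Wasserstein space \citep{ov}. So in the first case, the sampling problem inherits the very property that was assumed of $F$. In the second case, the conclusion retains no trace of the potential $|x-x^\star|^2$, whose counterpart is $W_2^2(\cdot,\mu_\beta)$.

\textbf{Convention.} We translate so that $x^\star=0$ and $F(0)=0$. Asymptotic notation hides regularity constants of $F$, and never hides $d$ or $\beta$.

\subsection{Overview of Results}
We have not found the following question in the literature.
\begin{question}\label{q}
Suppose $|x|^2$ is a Lyapunov potential for GF on $F$. Is $W_2^2(\cdot,\mu_\beta)$ a Lyapunov potential for \eqref{eq:sde} at low temperature? If $F$ is linearizable, is $\KL(\cdot\|\mu_\beta)$ linearizable in Wasserstein space?
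\end{question}
Since $\mu_\beta\to\delta_0$, one expects the answer to be yes. It is no, and the correct condition involves all sublevel sets of $F$.

\begin{definition}[Projection pairs]
Let $K_x=\{z:F(z)\le F(x)\}$. We call $(x,y)$ a \emph{projection pair} if $x\ne y$ and $x$ is a nearest point to $y$ in $K_x$.
\end{definition}

\paragraph{Lifting Results:} Theorem~\ref{thm:main} says that for $\gamma<1$ and $\beta\ge\Omega(d)$, up to changing $\lambda$ by $O((d/\beta)^{1/10})$,
\begin{gather*}
\ip{\nabla F(y)}{y-x}\ge\gamma\big(F(y)-F(x)\big)+\lambda|y-x|^2\quad\text{for all projection pairs}\\
\iff\quad J(\nu)\ge\gamma\,\KL(\nu\|\mu_\beta)+\lambda\beta\,W_2^2(\nu,\mu_\beta)\quad\text{for all }\nu .
\end{gather*}
Here $J$ is the rate at which \eqref{eq:sde} dissipates $\frac12W_2^2(\cdot,\mu_\beta)$. The hypotheses used in optimization involve only the pairs $(0,y)$.

\paragraph{Applications and Significance:} We obtain convergence in $W_2$ with prefactor one, and the $W_2^2/t$ rate in $\KL$ familiar from log-concave sampling, for landscapes far from convex. Under our regularity assumption, these include all quasi-convex functions and all functions whose gradients stay within an angle $\vartheta<45^\circ$ of the radial direction. The angle $45^\circ$ is sharp (Theorem~\ref{thm:angle}).

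\paragraph{Technical Approach:} We prove two facts about optimal transport out of a low-temperature Gibbs measure. Whatever the target, its long displacements occur essentially only along projection pairs (Lemma~\ref{lem:proj}). Moreover, the entropy of the target pays for the first-order term $|\nabla F(x)|\,|y-x|$ of a displacement, with asymptotically sharp constant one (Lemma~\ref{lem:flux}).

\subsection{Related Works}
\begin{itemize}
\item \citet{bgg} introduced the inequality $J\ge cW_2^2$ under the name WJ. Their sufficient conditions concern convex potentials and perturbations with small negative curvature. For instance, their Proposition 2.5 requires the negative curvature to be smaller than the Talagrand constant. They also record B.~Han's observation that $J$ can be negative for non-convex potentials. We need no such smallness, and we identify the optimal constant at low temperature, whatever its sign.
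\item \citet{chst} proved that $\beta$ times the LSI constant converges to the inverse of the best P\L{} parameter, and that $\beta$ times the PI constant converges to $1/\lambda_{\min}(\nabla^2F(0))$. Theorem~\ref{thm:main} is the analogue for the Talagrand and WJ inequalities, with an error depending on $d,\beta$ only through $d/\beta$. A new difficulty is that $W_2^2(\nu,\mu_\beta)$ cannot be replaced by its zero-temperature limit $\int|x|^2\dd\nu$.
\item Contraction with prefactor one between \emph{any two} solutions is equivalent to strong convexity \citep{vrs}. Without convexity, coupling methods give contraction with a larger prefactor \citep{eberle,monmarche}. Such bounds do not decide whether $W_2(\nu_t,\mu_\beta)$ is monotone.
\item The remainder $\tr M-\log\det(I+M)$ in the transport proof of Talagrand's inequality was used by \citet{bk}, \citet{fil} and \citet{ce}. The last of these bounds it through the Cheeger constant. Lemma~\ref{lem:flux} follows this idea, but we need a position-dependent bound with the exact constant.
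\end{itemize}

\section{Preliminaries and Technical Background}
\subsection{Transport Inequalities}\label{sec:prelim}
Let $\cP$ be the set of probability measures with a positive $C^1$ density, finite second moment, and finite $\KL$ divergence and Fisher information relative to $\mu_\beta$. For $\nu\in\cP$, let $T=\nabla\varphi$ be the optimal (Brenier) map from $\mu_\beta$ to $\nu$, with $\varphi$ convex, and let $S=T^{-1}$. Define
\[
J(\nu)=\int\Big\langle\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu_\beta}(y),\,y-S(y)\Big\rangle\dd\nu(y).
\]
This is the Wasserstein counterpart of $\ip{\nabla F(y)}{y-x^\star}$. We use three known results.
\begin{itemize}
\item[(F1)] The Brenier map between positive, locally H\"older densities on $\R^d$ is a $C^1$ diffeomorphism \citep[Corollary 5]{cf}.
\item[(F2)] Let $F$ satisfy Assumption~\ref{ass} below and let $\nu_0$ have finite second moment. Then $\nu_t\in\cP$ for $t>0$. The function $t\mapsto\frac12W_2^2(\nu_t,\mu_\beta)$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, with derivative $-J(\nu_t)$ almost everywhere \citep[Section 1, Theorem 2.1 and Remark 2.3]{bgg}.
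\item[(F3)] If $\mu$ satisfies the PI $\mathrm{Var}_\mu f\le\CPI\int|\nabla f|^2\dd\mu$, then $W_2^2(\nu,\mu)\le2\CPI\,\chi^2(\nu\|\mu)$ for all $\nu$ \citep{liu}.
\end{itemize}

\subsection{The Role of Temperature}
A sample from $\mu_\beta$ lies at distance of order $\sqrt{d/\beta}$ from the minimizer, so $d/\beta$ is the natural small parameter. A hypothesis $\beta\ge\Omega(d)$ cannot be dropped. Example~\ref{ex:radial} meets all of our geometric conditions, yet its PI constant is exponentially large at some $\beta=\Theta(d)$.

\section{Connecting the Two Gradient Flows}
\begin{assumption}\label{ass}
$F\in C^2(\R^d)$ has the unique minimizer $0$, with $F(0)=0$. For some $\alpha,L,\rho>0$ and all $x,y$,
\[
|\nabla F(x)|^2\ge2\alpha F(x),\qquad\|\nabla^2F(x)\|_\op\le L,\qquad\|\nabla^2F(x)-\nabla^2F(y)\|_\op\le\rho|x-y|.
\]
\end{assumption}
The first condition holds for every linearizable $F$ with quadratic growth, because $|\nabla F(x)|\ge\gamma F(x)/|x|$.

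\subsection{Main Results}
For $a,b\in\R$, define the optimal constants
\begin{align*}
\kappa_{a,b}(F)&=\inf_{(x,y)\text{ projection pair}}\frac{a\ip{\nabla F(y)}{y-x}+b\,(F(y)-F(x))}{|y-x|^2},\\
\kappa_{a,b}(\mu_\beta)&=\inf_{\nu\in\cP,\ \nu\ne\mu_\beta}\frac{a\,J(\nu)+b\,\KL(\nu\|\mu_\beta)}{\beta\,W_2^2(\nu,\mu_\beta)} .
\end{align*}

\begin{theorem}[Lifting theorem]\label{thm:main}
Suppose Assumption~\ref{ass} holds, $a\ge0$ and $a+b>0$. There is a constant $C=C(\alpha,L,\rho,a,b)$ such that for all $d\ge1$ and $\beta\ge Cd$,
\[
\big|\kappa_{a,b}(\mu_\beta)-\kappa_{a,b}(F)\big|\le C\,(d/\beta)^{1/10}.
\]
\end{theorem}

\begin{remark}
We have not optimized the exponent $1/10$. The endpoint $a+b=0$, which corresponds to exact star-convexity of $\KL$, is not covered.
\end{remark}

The theorem reduces Question~\ref{q} to Euclidean geometry. We say that $F$ \emph{has angle at most $\vartheta$} if $\ip{\nabla F(x)}{x}\ge\cos\vartheta\,|\nabla F(x)|\,|x|$ for all $x$. Along GF, $|x|^2$ decreases as soon as $\vartheta<\pi/2$. Sampling tolerates exactly half of this angle.

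\begin{theorem}[The $45^\circ$ threshold]\label{thm:angle}\leavevmode
\begin{enumerate}
\item Suppose $F$ satisfies Assumption~\ref{ass} and has angle at most $\vartheta<\pi/4$. Then for $\beta\ge C(\alpha,L,\rho,\vartheta)\,d$,
\[
W_2(\nu_t,\mu_\beta)\le e^{-\frac12\alpha\cos(2\vartheta)\beta t}\,W_2(\nu_0,\mu_\beta)\qquad\text{for all }\nu_0\text{ and }t\ge0 .
\]
\item Let $\vartheta\in(\pi/4,\pi/2)$ and $d\ge2$. There is a star-convex $F$ of angle at most $\vartheta$, satisfying Assumption~\ref{ass} with constants depending only on $\vartheta$, with the following property. For every $\beta\ge C(\vartheta)\,d$, some $\nu_0$ and $t>0$ satisfy $W_2(\nu_t,\mu_\beta)>W_2(\nu_0,\mu_\beta)$.
\end{enumerate}
\end{theorem}

\subsection{Implications for Sampling}
The following corollaries correspond to $(a,b)=(1,0)$, $(1,-\gamma)$ and $(0,1)$. Each is under Assumption~\ref{ass}, and $\nu_0$ ranges over measures with finite second moment.

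\begin{corollary}[Contraction]\label{cor:contr}
Let $\lambda_{\mathrm{GF}}$ and $\lambda_\beta$ be the largest real numbers such that
\[
\dist(x_t,K)\le e^{-\lambda_{\mathrm{GF}}t}\dist(x_0,K),\qquad W_2(\nu_t,\mu_\beta)\le e^{-\lambda_\beta\beta t}\,W_2(\nu_0,\mu_\beta)
\]
for all $t\ge0$, all initializations, and all nonempty sublevel sets $K$. Then $\lambda_{\mathrm{GF}}=\kappa_{1,0}(F)$, and $|\lambda_\beta-\lambda_{\mathrm{GF}}|\le C(d/\beta)^{1/10}$ for $\beta\ge Cd$.
\end{corollary}

\begin{corollary}[Linearizability of $\KL$]\label{cor:lin}
Let $\gamma(F)$ be the infimum of $\ip{\nabla F(y)}{y-x}/(F(y)-F(x))$ over projection pairs, and let $\gamma\in(0,1)$.
\begin{enumerate}
\item If $\gamma<\gamma(F)$ and $\beta\ge C(\alpha,L,\rho,\gamma,\gamma(F))\,d$, then $J\ge\gamma\,\KL(\cdot\|\mu_\beta)$ on $\cP$. Consequently
\[
\KL(\nu_t\|\mu_\beta)\le\frac{W_2^2(\nu_0,\mu_\beta)}{2\gamma t}\qquad\text{for all }t>0 .
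\]
\item If $\gamma>\gamma(F)$, then $J\ge\gamma\,\KL(\cdot\|\mu_\beta)$ fails for all sufficiently large $\beta$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Talagrand's inequality]\label{cor:tal}
For $\beta\ge Cd$, the best $c$ such that $\KL(\cdot\|\mu_\beta)\ge\frac{c\beta}2W_2^2(\cdot,\mu_\beta)$ on $\cP$ is within $C(d/\beta)^{1/10}$ of
\[
\inf_{l\ge0}\ \inf_{y:\,F(y)>l}\ \frac{2\,(F(y)-l)}{\dist(y,\{F\le l\})^2}.
\]
\end{corollary}

\section{Examples and Applications}
\begin{example}[Quasi-convex functions]
Suppose $F$ satisfies Assumption~\ref{ass} and has convex sublevel sets. Let $h=\sqrt{2F}$, let $(x,y)$ be a projection pair, and put $\delta=h(y)-h(x)$. By Lemma~\ref{lem:basic}, $\delta\ge\sqrt\alpha\,|y-x|$, and the convex set $K_y$ contains $\ball(x,\delta/\sqrt L)$. As $\nabla F(y)$ is an outer normal to $K_y$,
\[
\ip{\nabla F(y)}{y-x}\ge\frac{|\nabla F(y)|\,\delta}{\sqrt L}\ge\sqrt{\frac\alpha L}\,h(y)\,\delta .
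\]
The product $h(y)\delta$ is at least $F(y)-F(x)$, and also at least $\delta^2$. Hence $\gamma(F)\ge\sqrt{\alpha/L}$ and $\lambda_{\mathrm{GF}}\ge\alpha\sqrt{\alpha/L}$. When $d=1$, this covers every $F$ satisfying Assumption~\ref{ass}.
\end{example}

\begin{example}[Large negative curvature]\label{ex:radial}
Let $F(x)=f(|x|)$ with $f'(r)=r\,p(r)$. Here $p$ is smooth with values in $[1,2]$, equals $1$ near $0$, and equals $\frac32+\frac12\sin(\omega\log r)$ for large $r$. Assumption~\ref{ass} holds. Projection pairs lie on rays from the origin, so $\lambda_{\mathrm{GF}}=\inf p=1$. Thus $\lambda_\beta\to1$ as $d/\beta\to0$, which is the rate for $|x|^2/2$. Yet for large $\omega$, the Hessian has eigenvalues of order $-\omega$ outside every compact set.

For such $\omega$, the function $rf'(r)$ is not monotone, so $f(r)-\tau\log r$ has two strict local minima for some $\tau>0$. At $\beta=(d-1)/\tau$, the law of $|x|$ has density proportional to $e^{-\beta(f(r)-\tau\log r)}$. A radial test function separating the two wells then gives $\CPI\ge e^{\Omega(d)}$. This is a free energy barrier of the kind studied by \citet{bmnw}.
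\end{example}

\section{High-Level Proof Ideas}
Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:helpers}.

\paragraph{Why sublevel sets appear:} Form $\nu$ by moving a tiny mass $m=e^{-\beta l}$ of $\mu_\beta$ to a point $y$. Optimal transport cannot collect this mass far outside $\{F\le l\}$, where there is too little of it. Near the boundary of that set there is enough, and by the PI the resulting hole can be refilled at negligible cost. So $W_2^2(\nu,\mu_\beta)\approx m\dist(y,\{F\le l\})^2$. Every level $l$ occurs in this way, however large $\beta$ is.

\paragraph{Why these measures are the worst case:} For a general $\nu$ close to $\mu_\beta$, we \emph{define} $l$ by $W_2^2(\nu,\mu_\beta)=e^{-\beta l}$. Points above level $l$ contribute little. Below level $l$, the PI forces the Kantorovich potential to be nearly constant, so long displacements nearly form projection pairs. For those, our hypothesis applies. Short displacements away from the minimizer may see negative curvature, but they cost much more entropy than they gain.

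\appendix
\paragraph{Notation.} We write $\mu=\mu_\beta$ and
\[
h=\sqrt{2F},\qquad\eps=(d/\beta)^{1/10},\qquad s=\sqrt{2d/(\alpha\beta)}=\sqrt{2/\alpha}\;\eps^5 .
\]
Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\alpha,L,\rho,a,b$, and may change between lines. The hypothesis $\beta\ge Cd$ lets us assume that $\eps$ and $s$ are smaller than any such constant. For $\ell\ge0$ we set
\[
m_\ell=e^{-\beta\ell^2/2},\qquad G_\ell=\{h\le\ell+4\sqrt L\,s\}.
\]
Given $\nu\in\cP$, we write $W=W_2(\nu,\mu)$ and $\psi=\varphi-\frac12|\cdot|^2$. The displacement is $u=\nabla\psi=T-\mathrm{id}$, and $M=Du$. By (F1), $M$ is continuous and symmetric, with $I+M\succ0$.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
Both constants are homogeneous in $(a,b)$, so we assume $a+b=1$. Write $\kappa=\kappa_{a,b}(F)$, and define
\[
q(x,y)=a\ip{\nabla F(y)}{y-x}+b\,(F(y)-F(x)),\qquad Q(x,v)=q(x,x+v)-\ip{\nabla F(x)}{v}.
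\]
Since $a+b=1$,
\begin{align*}
Q(x,v)&=a\ip{\nabla F(x+v)-\nabla F(x)}{v}+b\int_0^1\ip{\nabla F(x+rv)-\nabla F(x)}{v}\dd r\\
&=\int_0^1\big(a+b(1-r)\big)\ip{v}{\nabla^2F(x+rv)v}\dd r .
\end{align*}
With $C_0=(a+|b|)L$, these two expressions give
\begin{equation}\label{eq:Q}
|Q(x,v)|\le C_0|v|^2,\qquad|Q(x,v)-Q(0,v)|\le C|x|\min\{|v|,|v|^2\}.
\end{equation}
Differentiating $q$ in both variables gives
\begin{equation}\label{eq:qlip}
|\nabla q(x,y)|\le C(|x|+|y|).
\end{equation}
If $(x,x+v)$ is a projection pair and $x\ne0$, then $\nabla F(x)\neq0$, and $v$ is a positive multiple of $\nabla F(x)$ by Lagrange multipliers. So every projection pair satisfies
\begin{equation}\label{eq:normal}
q(x,x+v)=Q(x,v)+|\nabla F(x)|\,|v| .
\end{equation}
Every $(0,v)$ with $v\ne0$ is a projection pair. Hence $Q(0,v)\ge\kappa|v|^2$, and $|\kappa|\le C_0$ by \eqref{eq:Q} and \eqref{eq:normal}.

Finally, nearest points become stable when the base point moves slightly toward them. This device goes back to \citet{stechkin}, and we use it in the following form. For any $x,y,z$ and $y'=y-\eps(y-x)$, expanding squares gives
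\begin{equation}\label{eq:lens}
\eps|z-x|^2=\big(|z-y'|^2-|x-y'|^2\big)+(1-\eps)\big(|x-y|^2-|z-y|^2\big).
\end{equation}

We now prove the two main lemmas.

\begin{lemma}[Entropy pays for the first-order term]\label{lem:flux}
Let $\theta(r)=(1-\eps)\big(\sqrt{r^2+\eps^4}-\eps^2\big)$. For every $\nu\in\cP$,
\[
\frac{aJ(\nu)+b\,\KL(\nu\|\mu)}\beta\ge\int R\dd\mu-C\eps^5W^2,\qquad R(x):=Q(x,u(x))+\big(|\nabla F(x)|-\eps^2\big)_+\theta(|u(x)|).
\]
\end{lemma}
\begin{proof}
\emph{Step a: rewriting $J$ and $\KL$.} Apply Lemma~\ref{lem:ibp} to the field $u$ under $\mu$, and to the field $S-\mathrm{id}$ under $\nu$. Both fields and both scores are square integrable, and both divergences are at least $-d$. We obtain $\tr M\in L^1(\mu)$, hence $\|M\|_\op\in L^1(\mu)$, and
\[
\int\tr M\dd\mu=\beta\int\ip{\nabla F}{u}\dd\mu,\qquad J(\nu)=\int\Big[\tr\big((I+M)^{-1}\big)-d+\beta\ip{\nabla F(T)}{u}\Big]\dd\mu .
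\]
The change of variables formula gives
\[
\KL(\nu\|\mu)=\int\big[-\log\det(I+M)+\beta\,(F(T)-F)\big]\dd\mu .
\]
Now $\tr((I+M)^{-1})-d\ge-\log\det(I+M)$, while $a\ge0$ and $a+b=1$. Therefore
\begin{equation}\label{eq:start}
aJ(\nu)+b\,\KL(\nu\|\mu)\ge\int\big[\Lambda(M)+\beta\,Q(x,u)\big]\dd\mu,\qquad\Lambda(M):=\tr M-\log\det(I+M).
\end{equation}

\emph{Step b: bounding $\Lambda$ from below.} An eigenvalue $r>-1$ of $M$ contributes $r-\log(1+r)\ge|r|-\log(1+|r|)\ge0$ to $\Lambda(M)$. So for $p\in[0,1)$,
\begin{equation}\label{eq:legendre}
p\|M\|_\op-\Lambda(M)\le\sup_{r\ge0}\big[pr-r+\log(1+r)\big]=-p-\log(1-p)\le\frac{p^2}{2(1-p)}.
\end{equation}
Let $n=\nabla F/\sqrt{|\nabla F|^2+\eps^4}$. Then $|n|\le1$ and $\ip{n}{\nabla F}\ge(|\nabla F|-\eps^2)_+$. Its Jacobian is $(I-nn^\top)\nabla^2F/\sqrt{|\nabla F|^2+\eps^4}$, so $|\dv n|\le dL/\eps^2$. Moreover,
\[
0\le\theta'(r)\le\min\{1-\eps,\ r/\eps^2\},\qquad0\le\theta(r)\le\min\{r,\ r^2/(2\eps^2)\}.
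\]
The field $\theta(|u|)n$ is thus $C^1$ with integrable divergence. By \eqref{eq:legendre} with $p=\theta'(|u|)$,
\[
\dv\big(\theta(|u|)n\big)\le\theta'(|u|)\|M\|_\op+\frac{dL}{\eps^2}\theta(|u|)\le\Lambda(M)+\Big(\frac1{2\eps^5}+\frac{dL}{2\eps^4}\Big)|u|^2 .
\]
Integrating with Lemma~\ref{lem:ibp} and using $\beta=d\eps^{-10}$, we find
\[
\beta\int\big(|\nabla F|-\eps^2\big)_+\theta(|u|)\dd\mu\le\int\Lambda(M)\dd\mu+C\beta\eps^5W^2 .
\]
Combining this with \eqref{eq:start} proves the lemma.
\end{proof}

\begin{lemma}[Optimal transport follows projection pairs]\label{lem:proj}
For every $\nu\in\cP\setminus\{\mu\}$ there is a set $G$ with $\int_{G^c}|x|^2\dd\mu\le s^2W^2$ such that
\[
|u(x)|^2-\dist(T(x),K_x)^2\le Cs\,(1+|u(x)|)\qquad\text{for all }x\in G .
\]
\end{lemma}
\begin{proof}
Choose $\ell\ge0$ with $m_\ell=\min\{W^2,1\}$, and let $G=G_\ell$. The integral bound follows from Lemma~\ref{lem:level}(1). Fix $x\in G$, let $y=T(x)$, and let $z$ be a nearest point to $y$ in $K_x$. Then $z\in G$ and $|y-z|\le|u(x)|$.

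If $\ell\le\sqrt L\,s$, then $G$ has diameter at most $Cs$. So $|u(x)|-|y-z|\le Cs$, and the claim follows.

Otherwise $m_\ell=W^2$. Normalize $\psi$ to have mean zero under $\mu$. Then $\int\psi^2\dd\mu\le3s^2W^2$ by Lemma~\ref{lem:pi}, and $\int|u|^2\dd\mu=W^2$. Let $B_x,B_z$ be the balls given by Lemma~\ref{lem:level}(2). Each has mass at least $W^2$. So under $\mu$ conditioned on either ball,
\begin{equation}\label{eq:avg}
\E|\psi|\le\sqrt3\,s,\qquad\E|u|\le1 .
\end{equation}
Convexity of $\varphi$ says that for all $w,w'$,
\begin{equation}\label{eq:semiconvex}
\psi(w')\ge\psi(w)+\ip{u(w)}{w'-w}-\tfrac12|w'-w|^2 .
\end{equation}
Take $w'=x$ and average over $w\in B_x$. Since $|x-w|\le Cs$, \eqref{eq:avg} gives $\psi(x)\ge-Cs$.

Next take $w=x$ and $w'\in B_z$. Then \eqref{eq:semiconvex} reads
\[
|u(x)|^2\le|y-w'|^2+2\psi(w')-2\psi(x).
\]
Here $|y-w'|\le|y-z|+Cs$. Averaging over $w'$ yields $|u(x)|^2\le|y-z|^2+Cs(1+|u(x)|)$.
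\end{proof}

\paragraph{Part 1: The lower bound on $\kappa_{a,b}(\mu)$.}
Fix $\nu\in\cP\setminus\{\mu\}$, with $R$ and $G$ as in the two lemmas. We claim that at every $x$, writing $u=u(x)$,
\begin{equation}\label{eq:pointwise}
R(x)\ge(\kappa-C\eps)|u|^2-C\eps^{-2}|x|^2\,\mathbf 1_{G^c}(x).
\end{equation}
Since $\eps^{-2}s^2\le C\eps^8$, integrating \eqref{eq:pointwise} and applying the lemmas gives $\kappa_{a,b}(\mu)\ge\kappa-C\eps$.

Let $c_0=\alpha/(16C_0)$. We check \eqref{eq:pointwise} in four cases, each of which excludes the earlier ones.

\emph{Case 1: $|x|\le\eps$ or $|x|\le\eps|u|$.} By \eqref{eq:Q},
\[
R(x)\ge Q(x,u)\ge Q(0,u)-C\eps|u|^2\ge(\kappa-C\eps)|u|^2 .
\]

\emph{Case 2: $|u|\le c_0|x|$.} As $|x|>\eps$, we have $|\nabla F(x)|-\eps^2\ge\alpha|x|/2$. Also
\[
\theta(|u|)\ge\frac{|u|^2}{2(|u|+2\eps^2)}\ge\frac{|u|^2}{2(c_0+2\eps)|x|}\ge\frac{|u|^2}{4c_0|x|}.
\]
The second term of $R(x)$ is thus at least $2C_0|u|^2$. Hence $R(x)\ge C_0|u|^2\ge\kappa|u|^2$.

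\emph{Case 3: $x\notin G$.} As $|u|<|x|/\eps$, we have $R(x)\ge-C_0|u|^2\ge\kappa|u|^2-2C_0\eps^{-2}|x|^2$.

\emph{Case 4: $x\in G$ and $|u|>c_0|x|>c_0\eps$.} Let $y=x+u$. We have $r-\eps r-\eps^2\le\theta(r)\le r$, as well as $|\nabla F(x)|\le C|u|$ and $\eps\le C|u|$. So the second term of $R(x)$ is at least $|\nabla F(x)||u|-C\eps|u|^2$. By Cauchy--Schwarz,
\[
R(x)\ge q(x,y)-C\eps|u|^2 .
\]
Lemma~\ref{lem:proj} gives
\[
|u|^2-\dist(y,K_x)^2\le C\eps^5(1+|u|)\le C\eps^3|u|^2 .
\]
Let $y'=y-\eps u$, and let $x'$ be a nearest point to $y'$ in $K_x$. In \eqref{eq:lens} with $z=x'$, the first bracket is nonpositive and the second is at most $C\eps^3|u|^2$. Thus $|x'-x|\le C\eps|u|$, and $|y'-x'|=(1+O(\eps))|u|>0$. As $K_{x'}\subseteq K_x$, the pair $(x',y')$ is a projection pair. All four points have norm $O(|u|)$, so \eqref{eq:qlip} gives
\[
q(x,y)\ge q(x',y')-C\eps|u|^2\ge(\kappa-C\eps)|u|^2 .
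\]
This proves \eqref{eq:pointwise}.

\paragraph{Part 2: The upper bound on $\kappa_{a,b}(\mu)$.}
Choose a projection pair $(x,y)$ with $q(x,y)\le(\kappa+\eps)r^2$, where $v=y-x$ and $r=|v|$. By \eqref{eq:normal}, $|\nabla F(x)|\le Cr$, so $|x|,|y|\le Cr$. We construct $\nu\in\cP\setminus\{\mu\}$ with
\begin{equation}\label{eq:test}
aJ(\nu)+b\,\KL(\nu\|\mu)\le(\kappa+C\eps)\,\beta W^2 .
\end{equation}

Suppose first that $|x|\le\eps$. Let $\nu$ be the translate of $\mu$ by $v$. Then $W=r$ and $M=0$, and the left side of \eqref{eq:test} equals $\beta\int Q(w,v)\dd\mu(w)$. Lemma~\ref{lem:level}(1) with $\ell=0$ gives $\int|w|\dd\mu\le Cs$. So by \eqref{eq:Q} and \eqref{eq:normal},
\[
\int Q(w,v)\dd\mu(w)\le Q(x,v)+C\eps r^2\le q(x,y)+C\eps r^2 ,
\]
which proves \eqref{eq:test}.

Now suppose $|x|>\eps$, so that $r\ge c\eps$. Let $\ell=h(x)$, which exceeds $\sqrt L\,s$, and let $m=m_\ell=e^{-\beta F(x)}\le\frac12$. Define
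\[
y'=y-\eps v,\qquad\sigma=\mathcal N\big(y',\tfrac1{2\beta L}I\big),\qquad\nu=(1-m)\mu+m\sigma .
\]
The density $f=\mathrm d\sigma/\mathrm d\mu$ is bounded with bounded gradient, so $\nu\in\cP$. Let $Y\sim\sigma$ and $X=S(Y)$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, so $\|Y-y'\|_2\le s$.

\emph{Step a: an upper bound on $W$.} Let $B_x$ be the ball from Lemma~\ref{lem:level}(2), and let $\nu'=(1-m)\mu+m\,\mu(\cdot\mid B_x)$. Moving only the second component shows that $W_2(\nu,\nu')\le\sqrt m\,(|y'-x|+Cs)$. Also $\chi^2(\nu'\|\mu)\le m^2/\mu(B_x)\le m$. By (F3) and Lemma~\ref{lem:pi}, $W_2(\nu',\mu)\le Cs\sqrt m$. Since $\nu\ge m\sigma$, we conclude that
\begin{equation}\label{eq:Wup}
\|Y-X\|_2\le W/\sqrt m\le|y'-x|+Cs .
\end{equation}

\emph{Step b: the mass comes from near $x$.} As $S$ pushes $\nu$ to $\mu$, we have $m\,\mathrm{Law}(X)\le\mu$. Lemma~\ref{lem:level}(1) then gives $\E[|X|^2\mathbf 1_{X\notin G_\ell}]\le s^2$. Points of $G_\ell$ lie within $Cs$ of $K_x=\{h\le\ell\}$, and $0\in K_x$. So a measurably chosen nearest point $\tilde X$ to $X$ in $K_x$ satisfies $\|\tilde X-X\|_2\le Cs$. By \eqref{eq:Wup}, $\|\tilde X-y'\|_2\le|x-y'|+Cs$.

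Apply \eqref{eq:lens} with $z=\tilde X$. The second bracket is nonpositive because $(x,y)$ is a projection pair. Taking expectations gives $\eps\|\tilde X-x\|_2^2\le Csr\le C\eps^4r^2$. Together with \eqref{eq:Wup}, this yields
\begin{equation}\label{eq:close}
\|X-x\|_2+\|Y-y\|_2\le C\eps r,\qquad W^2=mr^2(1+O(\eps)).
\end{equation}

\emph{Step c: computing $J$.} Since $\nabla(\mathrm d\nu/\mathrm d\mu)=m\nabla f$, \eqref{eq:close} gives
\[
J(\nu)=m\beta\,\E\ip{\nabla F(Y)-2L(Y-y')}{Y-X}=m\beta\big(\ip{\nabla F(y)}{v}+O(\eps r^2)\big).
\]

\emph{Step d: computing $\KL$.} Write
\[
\KL(\nu\|\mu)=(1-m)\int\log(1-m+mf)\dd\mu+m\,\E\log\big(1-m+mf(Y)\big).
\]
The first term is at most $0$ by Jensen's inequality, and at least $(1-m)\log(1-m)\ge-m$. The logarithm in the second term lies between $\xi$ and $\xi_++\log2$, where
\[
\xi=\log\big(mf(Y)\big)=\beta\big(F(Y)-F(x)\big)-\beta L|Y-y'|^2+\log\big(Z(\beta L/\pi)^{d/2}\big).
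\]
The last two terms are $O(d)$ in $L^1$, by \eqref{eq:Z}. Also $1\le d\le C\beta\eps r^2$. So \eqref{eq:close} gives $\E|\xi-\beta(F(y)-F(x))|\le C\beta\eps r^2$. As $F(y)>F(x)$, the same bound holds with $\xi_+$ in place of $\xi$. Hence
\[
\KL(\nu\|\mu)=m\beta\big(F(y)-F(x)+O(\eps r^2)\big).
\]
The left side of \eqref{eq:test} is therefore $m\beta\,(q(x,y)+O(\eps r^2))$. With \eqref{eq:close}, this proves \eqref{eq:test} and Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:contr}, \ref{cor:lin} and~\ref{cor:tal}}
\begin{proof}[Proof of Corollary~\ref{cor:contr}]
Let $\kappa=\kappa_{1,0}(F)$. We first treat GF. If $x_t\notin K$ has a nearest point $x\in K$, then $(x,x_t)$ is a projection pair. So the upper right derivative of $\frac12\dist(x_t,K)^2$ is at most
\[
-\ip{\nabla F(x_t)}{x_t-x}\le-\kappa\dist(x_t,K)^2 .
\]
As GF never leaves $K$, Gr\"onwall's inequality gives $\lambda_{\mathrm{GF}}\ge\kappa$.

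Conversely, let $(x,y)$ be a projection pair and let $y'$ lie strictly between $x$ and $y$. Identity \eqref{eq:lens} holds with any parameter in place of $\eps$, and shows that $x$ is the only nearest point to $y'$ in $K_x$. So $\frac12\dist(\cdot,K_x)^2$ is differentiable at $y'$, with gradient $y'-x$. Starting GF at $y'$ gives $\ip{\nabla F(y')}{y'-x}\ge\lambda_{\mathrm{GF}}|y'-x|^2$. Letting $y'\to y$ shows that $\kappa\ge\lambda_{\mathrm{GF}}$.

For the diffusion, (F2) and Gr\"onwall's inequality give $\lambda_\beta\ge\kappa_{1,0}(\mu)\ge\kappa-C\eps$. For the reverse bound, start from the measure $\nu_0=\nu$ of Part 2, and let $g=\frac12|\cdot|^2-\varphi^*$, where $\varphi^*$ is the Legendre transform. Then $\nabla g=\mathrm{id}-S$. By Kantorovich duality,
\[
\tfrac12W_2^2(\nu_t,\mu)-\tfrac12W^2\ge\int g\dd\nu_t-\int g\dd\nu_0 .
\]
We check that the right side is $-tJ(\nu)+o(t)$. For the translate, $g$ is affine and this follows from \eqref{eq:sde}. For the mixture, $\nu\ge\mu/2$, so by Lemma~\ref{lem:pi} both $g$ and $f_0=\mathrm d\nu/\mathrm d\mu$ lie in $H^1(\mu)$. The spectral theorem then gives the right derivative $-\int\ip{\nabla g}{\nabla f_0}\dd\mu=-J(\nu)$ at $t=0$.

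Hence $\lambda_\beta\beta W^2\le J(\nu)$, and \eqref{eq:test} gives $\lambda_\beta\le\kappa+C\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
By Lemma~\ref{lem:basic}, projection pairs satisfy
\[
F(y)-F(x)\ge\tfrac12\big(h(y)-h(x)\big)^2\ge\tfrac\alpha2|y-x|^2 .
\]
If $\gamma<\gamma(F)$, this gives $\kappa_{1,-\gamma}(F)\ge\frac\alpha2(\gamma(F)-\gamma)>0$. If $\gamma>\gamma(F)$, then $\kappa_{1,-\gamma}(F)<0$. By Theorem~\ref{thm:main}, $\kappa_{1,-\gamma}(\mu)$ has the same sign once $d/\beta$ is small enough.

In the first case, (F2) gives $\gamma\int_0^t\KL(\nu_r\|\mu)\dd r\le\frac12W_2^2(\nu_0,\mu)$. The rate follows because $\KL(\nu_r\|\mu)$ is non-increasing in $r$.
\end{proof}

Corollary~\ref{cor:tal} is the case $(a,b)=(0,1)$ of Theorem~\ref{thm:main}, since the displayed infimum equals $2\kappa_{0,1}(F)$.

\subsection{Proof of Theorem~\ref{thm:angle}}
\paragraph{Part 1: Angles below $45^\circ$.} Let $(x,y)$ be a projection pair and $v=y-x$. If $x\ne0$, then $v$ points along $\nabla F(x)$, so its angle with $x$ is at most $\vartheta$. It follows that $|y|\ge|v|$ and that the angle between $v$ and $y=x+v$ is at most $\vartheta$. Both conclusions also hold when $x=0$. The angle between $v$ and $\nabla F(y)$ is then at most $2\vartheta$, so
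\[
\ip{\nabla F(y)}{v}\ge\cos(2\vartheta)\,\alpha|y|\,|v|\ge\alpha\cos(2\vartheta)\,|v|^2 .
\]
Corollary~\ref{cor:contr} now gives the claim.

\paragraph{Part 2: Angles above $45^\circ$.} We start from a quadratic and turn its gradient at one point, leaving a lower sublevel set unchanged.

Fix $\vartheta_0\in(\pi/4,\vartheta)$. Let $F_0(z)=\frac12\ip{z}{Az}$ with $A=\mathrm{diag}(1,k,\dots,k)$. The largest angle between $z$ and $Az$ does not depend on $d$, and moves continuously from $0$ toward $\pi/2$ as $k$ grows from $1$. Choose $k$ so that it equals $\vartheta_0$, and choose $x$ in the first two coordinates attaining it.

Let $n=Ax/|Ax|$ and $y=x+rn$, with $r>0$ so small that the angle $\phi$ between $n$ and $y$ lies in $(\pi/4,\vartheta_0]$. By convexity, $(x,y)$ is a projection pair for $F_0$. Write $n=\cos\phi\,\hat y+\sin\phi\,e$, where $\hat y=y/|y|$ and $e\perp\hat y$ is a unit vector. Set
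\[
p=\ip{Ay}{\hat y}\,(\hat y-\tan\vartheta_0\,e),\qquad\text{so that}\qquad\ip{p}{n}=\ip{Ay}{\hat y}\,\frac{\cos(\phi+\vartheta_0)}{\cos\vartheta_0}<0 .
\]
Every vector on the segment $[Ay,p]$ has angle at most $\vartheta_0$ with $y$, and has inner product $2F_0(y)$ with $y$.

For $\eta>0$, take a smooth radial cutoff $0\le\chi\le1$, supported in $\ball(0,\eta)$ and equal to $1$ near $0$. Take $w\in C_c^\infty(\R)$ with $w'(0)=1$ and $-\eta\le w'\le1$. Define
\[
F(z)=F_0(z)+\omega^{-1}\chi(z-y)\,w\big(\omega\ip{p-Ay}{z-y}\big).
\]
Then $\nabla F(y)=p$. For $\omega$ large in terms of $\eta$, and all $z\in\ball(y,\eta)$, we have $F(z)=F_0(y)+O(\eta)$, and $\nabla F(z)$ lies within $O(\eta)$ of $[Ay,p]$. Outside this ball, $F=F_0$. So for small $\eta$:
\begin{itemize}
\item $F$ has angle at most $\vartheta$.
\item $\ip{\nabla F(z)}{z}\ge F(z)\ge|z|^2/4$ for all $z$. Thus $F$ is star-convex and $|\nabla F|^2\ge F/4$. Its second and third derivatives are bounded, so Assumption~\ref{ass} holds.
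\item Both $F$ and $F_0$ exceed $F_0(x)$ on $\ball(y,\eta)$. Thus $K_x$ is unchanged, and $(x,y)$ is a projection pair for $F$.
\end{itemize}
Therefore $\lambda_{\mathrm{GF}}\le\ip{p}{n}/r<0$. None of the parameters depends on $d$. Corollary~\ref{cor:contr} gives $\lambda_\beta<0$ for $\beta\ge C(\vartheta)\,d$, which is the claim.\hfill$\blacksquare$

\section{Technical Helper Results}\label{app:helpers}
The first lemma is the gradient flow argument of \citet{ov}.

\begin{lemma}\label{lem:basic}
The function $h$ is $\sqrt L$-Lipschitz, and $\dist(z,\{h\le\ell\})\le(h(z)-\ell)_+/\sqrt\alpha$ for all $z$ and $\ell\ge0$. Moreover $\sqrt\alpha|z|\le h(z)\le\sqrt L|z|$, $\ \alpha|z|\le|\nabla F(z)|\le L|z|$, $\ \nabla^2F(0)\succeq\alpha I$, and
\begin{equation}\label{eq:Z}
\big(2\pi/(\beta L)\big)^{d/2}\le Z\le\big(2\pi/(\beta\alpha)\big)^{d/2}.
\end{equation}
\end{lemma}
\begin{proof}
The bounds $2\alpha F\le|\nabla F|^2\le2LF$ give $\sqrt\alpha\le|\nabla h|\le\sqrt L$ away from $0$. Along GF, $h$ tends to $0$ and drops by at least $\sqrt\alpha$ per unit length. This proves the distance bound, whose case $\ell=0$ is $h(z)\ge\sqrt\alpha|z|$. The remaining statements follow directly.
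\end{proof}

A PI of the following order is due to \citet{cs} and \citet{chst}, building on \citet{bbcg}. We include a proof to fix the constant.

\begin{lemma}\label{lem:pi}
For $\beta\ge16dL\rho^2/\alpha^4$, the measure $\mu$ satisfies a PI with $\CPI\le6/(\alpha\beta)\le3s^2$.
\end{lemma}
\begin{proof}
By truncation, it suffices to treat bounded $f\in C^1$ with $\mathcal E=\int|\nabla f|^2\dd\mu<\infty$. Lemma~\ref{lem:ibp} for the field $f^2\nabla F$, followed by Young's inequality, gives
\[
\beta^2\int|\nabla F|^2f^2\dd\mu\le4\mathcal E+2\beta dL\int f^2\dd\mu .
\]
Let $r_0=\alpha/(2\rho)$. On $B=\ball(0,r_0)$ we have $\nabla^2F\succeq\frac\alpha2I$. Shift $f$ so that $\int_Bf\dd\mu=0$. The inequality of \citet{bl} on the convex set $B$ gives $\int_Bf^2\dd\mu\le2\mathcal E/(\alpha\beta)$. Outside $B$ we have $|\nabla F|\ge\alpha r_0$. Hence
\[
\int f^2\dd\mu\le\frac{2\mathcal E}{\alpha\beta}+\frac{4\mathcal E+2\beta dL\int f^2\dd\mu}{(\alpha\beta r_0)^2}\le\frac{3\mathcal E}{\alpha\beta}+\frac12\int f^2\dd\mu .\qedhere
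\]
\end{proof}

\begin{lemma}\label{lem:level}
Let $\ell\ge0$.
\begin{enumerate}
\item $\int_{G_\ell^c}|x|^2\dd\mu\le s^2m_\ell$.
\item If $\ell>\sqrt L\,s$, then every $z\in G_\ell$ has a ball $B_z\subseteq\ball(z,Cs)$ with $\mu(B_z)\ge m_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Outside $G_\ell$ we have $h^2-\ell^2\ge4\sqrt L\,s\,h\ge4\sqrt{L\alpha}\,s|x|$. So $e^{-\beta F}\le m_\ell e^{-2k|x|}$ there, with $k=\beta\sqrt{L\alpha}\,s=\sqrt{2d\beta L}$. Using $|x|^2\le2e^{k|x|}/k^2$ and $|x|\ge\|x\|_1/\sqrt d$, and then \eqref{eq:Z},
\[
\int_{G_\ell^c}|x|^2\dd\mu\le\frac{2m_\ell}{k^2Z}\Big(\frac{2\sqrt d}k\Big)^d=\frac{m_\ell}{d\beta L}\cdot\frac{(2/(\beta L))^{d/2}}Z\le s^2m_\ell .
\]
(2) By Lemma~\ref{lem:basic}, some $z'$ with $|z'-z|\le5\sqrt{L/\alpha}\,s$ satisfies $h(z')\le\ell-\sqrt L\,s$. Let $B_z=\ball(z',s)$. On this ball $h\le\ell$, so $e^{-\beta F}\ge m_\ell$. The ball contains a cube of side $2s/\sqrt d$, whose volume is $(8/(\alpha\beta))^{d/2}\ge Z$.
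\end{proof}

\begin{lemma}\label{lem:ibp}
Let $p$ be a positive $C^1$ probability density, and let $V$ be a $C^1$ vector field with $|V|(1+|\nabla\log p|)$ and $(\dv V)_-$ in $L^1(p)$. Then $\dv V\in L^1(p)$ and $\int(\dv V)\,p=-\int\ip{V}{\nabla\log p}\,p$.
\end{lemma}
\begin{proof}
Take smooth compactly supported cutoffs $\chi_j\uparrow1$ with $\|\nabla\chi_j\|_\infty\to0$. Then
\[
\int\chi_j(\dv V)\,p=-\int\chi_j\ip{V}{\nabla\log p}\,p-\int\ip{\nabla\chi_j}{V}\,p .
\]
Let $j\to\infty$, using monotone convergence for $(\dv V)_+$ and dominated convergence for the other terms.
\end{proof}

\end{document}
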